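# Rotting Bandits That Decay with Both Time and Use

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *rotting bandit*, the mean reward of an arm decreases either with the number of its pulls or with time. Each kind of decay admits sublinear regret on its own. Seznec et al. (2020) showed that the two together force linear regret, which leaves open how much a player can still guarantee. We determine the leading constant: with $K$ arms, horizon $T$ and rewards in $[0,1]$, the minimax regret lies between $T/e-T/K-K$ and $T/e+\tilde O(\sqrt{KT})$. The upper bound is attained by a randomized policy that visits each arm once. In contrast, deterministic policies, and policies with sublinear regret on stationary instances, lose about $T/2$. A second policy collects a $4-2\sqrt3\approx0.536$ fraction of the optimal reward, up to a sublinear term, and so beats the ratio $1/2$ of greedy play. Both guarantees hold under noisy bandit feedback and extend to matroid constraints.

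## 1 Introduction

Rotting bandits model actions that lose value. In the *rested* version, an arm deteriorates each time it is pulled (Heidari et al., 2016; Levine et al., 2017; Seznec et al., 2019). In the *restless* version, it deteriorates as time passes. In either version it is optimal to pull the arm with the largest current mean, and one index policy, RAW-UCB, is near-optimal for both (Seznec et al., 2020).

Many applications have both effects. A news story ages, and it also tires the audience to which it has been shown. A promotion expires, and it also exhausts the customers interested in it. Seznec et al. (2020) formulated this *mixed* model and proved that every policy has regret at least $\lfloor T/8\rfloor$ in it. To our knowledge, neither the minimax regret nor any guarantee beyond that of greedy play was known. In this paper we find the asymptotic minimax regret and improve on the greedy ratio.

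### 1.1 Main Challenges and Contributions

**Model.** The $n$-th pull of arm $i$, if made in round $t$, has an unknown mean $\mu_i(t,n)\in[0,1]$ that is non-increasing in $t$ and in $n$. The player sees noisy rewards of her own pulls and competes with the best schedule in hindsight. We describe the results for one pull per round, and prove the upper bounds for every matroid.

**Challenge: The best arm may be the wrong one.** An arm that keeps its value until it is used should wait for an arm that is about to expire. The past does not reveal which arm is which.

**Contribution 1:** Every policy has worst-case regret at least $T/e-T/K-K$, and no competitive ratio above $1-1/e+1/K$ is possible (Theorem 1). Deterministic policies, and policies with sublinear regret on stationary instances, are asymptotically limited to regret $T/2$ and ratio $1/2$ (Theorem 2). These bounds adapt known constructions.

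**Challenge: An arm can obstruct itself.** Random priorities are the usual way to improve on greedy allocation. Here, however, the early pulls of an arm postpone its competitors. The competitors then stay attractive for longer and displace the arm's later pulls, whose value is lost in the meantime.

**Contribution 2:** We bound the postponement by the number of the arm's own pulls (Lemma 4). If each arm receives one random threshold and is played once, until its mean drops below that threshold, the regret is $T/e$ plus lower-order terms (Theorem 3). If instead a random subset of the arms have their priorities halved, greedy play becomes $(4-2\sqrt3)$-competitive (Theorem 4).

**Challenge: Noise breaks the comparison between runs.** The analysis compares the real run with a run in which one arm is deleted. It needs a postponed arm to be abandoned *no earlier in time* and after *no more pulls*. Indexing the noise by rounds gives only the first property, and indexing it by pulls gives only the second.

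**Contribution 3:** For a suitable sequential test, both properties are stochastic orders on the duration of the test, so one quantile coupling realizes them together (Lemma 6). Noise then adds only $\tilde O(\sqrt{KT})$ to the regret (Theorem 5). Hence the minimax regret is $(1/e+o(1))T$ whenever $K\to\infty$ and $K\log T=o(T)$.

We do not determine the regret constant for each fixed $K$. The optimal competitive ratio for large $K$ also remains between $4-2\sqrt3$ and $1-1/e$.

### 1.2 Related Work

The closest work is Seznec et al. (2020), whose positive results treat the two kinds of decay separately. Genalti et al. (2024) interpolate between them through a graph that specifies which pulls age which arms. Abandoning an arm after a threshold test is common with mortal arms (Chakrabarti et al., 2008) and infinitely many rotting arms (Kim et al., 2022). Our test scans windows of all lengths, as do the estimators of Seznec et al. (2019, 2020).

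Approximate benchmarks are standard when pulls affect later rewards (Kleinberg and Immorlica, 2018; Basu et al., 2019). For combinatorial blocking bandits, Atsidakou et al. (2021) split the optimal reward into two parts. The available part is bounded by the greedy choice, and the blocked part is charged to the player's earlier pulls. Inequalities (5) and (6) below are this argument in our model. On their own they give the ratio $1/2$.

The distribution of our thresholds, and the division of each reward into a bid and a surplus, come from online matching (Karp et al., 1990; Aggarwal et al., 2011; Devanur et al., 2013). Albers and Schubert (2021) use one random rank per vertex for $b$-matching. Udwani (2023) studies AdWords with unknown budgets, where a similar obstruction arises. He shows that deterministic algorithms cannot beat $1/2$ and obtains the ratio $0.522$ for small bids. In these problems the current values are observed exactly.

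## 2 Preliminaries

There are $K$ arms and a known horizon $T\ge2$. In each round the player pulls an independent set of a known loopless matroid of rank $r$. The classical model is the case $r=1$. We write $\operatorname{rk}$ and $\operatorname{span}$ for rank and span in the matroid.

An *instance* fixes in advance functions $\mu_i(t,n)\in[0,1]$, for $t,n\ge1$, that are non-increasing in both arguments. If the $n$-th pull of arm $i$ is made in round $t$, the player receives and observes a reward in $[0,1]$ with conditional mean $\mu_i(t,n)$. Given the past, the rewards within a round are independent. Section 5 also covers sub-Gaussian noise. We set $\mu_i(t,n)=0$ for $t>T$, which lets the analysis continue a policy beyond the horizon.

Let $\mathrm{Rew}$ be the expected total reward of a policy. Let $\mathrm{OPT}$ be the largest total mean of a feasible schedule. The regret is $\mathrm{Reg}=\mathrm{OPT}-\mathrm{Rew}$.

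We fix an optimal schedule. It makes its $n$-th pull of arm $i$ in round $t_{i,n}$, with mean $w_{i,n}=\mu_i(t_{i,n},n)$. Thus $\mathrm{OPT}=\sum_{i,n}w_{i,n}$, a sum of at most $rT$ terms. We drop the index $i$ when it is clear.

## 3 Unconditional Hardness

In this section $r=1$ and $2\le K\le T$. All the instances have deterministic rewards, and the bounds hold regardless of computational power. Complete proofs are in Appendix A.

**Theorem 1.** *For every policy there is an instance with $\mathrm{OPT}=K\lfloor T/K\rfloor$ and $\mathrm{Rew}\le(1-\frac1e+\frac1K)\,\mathrm{OPT}$. In particular, $\mathrm{Reg}\ge T/e-T/K-K$.*

*Proof sketch.* We use the triangular instance of Karp et al. (1990) and Mehta et al. (2007). Each arm pays for $\lfloor T/K\rfloor$ pulls, and the arms expire one at a time in a random order. ∎

The next result shows that two natural classes of policies cannot reach this bound.

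**Theorem 2.** *Let $m=\lfloor T/2\rfloor$.*

*(a) For every deterministic policy there is an instance with $\mathrm{Rew}\le m$ and $\mathrm{OPT}\ge m+(1-1/K)\,\mathrm{Rew}$. Hence $\mathrm{Reg}\ge(1-1/K)m$ and $\mathrm{OPT}\ge(2-1/K)\,\mathrm{Rew}$.*

*(b) Suppose a policy has regret at most $R\in(0,T]$ on every instance with constant means. Then there is an instance with $\mathrm{Rew}\le m+\sqrt{RT}$ and $\mathrm{OPT}\ge2m-\sqrt{RT}$.*

*Proof sketch.* For (a), the capacity of each arm falls, after round $m$, to the number of pulls that the policy has spent on it. For (b), we adjust the two-arm example of Seznec et al. (2020) so that the expiring arm is only slightly worse than the durable one. ∎

## 4 Noiseless Setting

We first suppose that the player observes the mean of each pull she makes. We state the analysis for a general stopping rule, so that Section 5 can reuse it.

**Staged policies.** Each arm has a finite list of *stages*. Stage $s$ has a *threshold* $x_s\in(0,1]$ and a *bid* $u_s\in(0,1]$, and the bids in each list are strictly decreasing. Let $S$ be the total number of stages. We order all stages by decreasing bid, break ties by arm index, and denote this order by $\prec$.

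The *current stage* of an arm is its first unfinished stage, and the arm's bid is the bid of that stage. An arm whose stages have all finished is *retired* and bids $0$. Each round proceeds as follows.

1. Scan the non-retired arms in the order $\prec$ of their current stages, and select each arm that keeps the selected set independent.
2. Pull the selected arms.
3. For each of them, a *stopping rule* examines the pulls of its current stage and decides whether that stage has finished.

For $r=1$ the policy is idle only after all arms have retired. If a pull is compulsory, any arm can then be pulled without loss. Our two policies differ only in their lists, which are drawn independently across arms.

**SINGLE-PASS.** Draw $g_i$ with density $1/(1-g)$ on $(0,1-1/e]$. Arm $i$ has one stage, whose threshold and bid both equal $g_i$. Here $S=K$.

**RANDOM-HALVING.** Let $a=2-\sqrt3$ and let $1/\varepsilon$ be a positive integer. Set $g_i=a$ with probability $a$, and $g_i=2a$ otherwise. For each $x\in\{1,1-\varepsilon,\dots,\varepsilon\}$, arm $i$ has a stage with threshold $x$ and bid $g_ix$. Here $S=K/\varepsilon$.

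Without noise we use the *exact rule*, which ends a stage after its first pull of mean below the threshold. Since the means vanish after round $T$, this rule ends every stage after finitely many pulls.

Let $b_s$ and $f_s$ be the rounds of the first and last pulls of stage $s$. Let $c_s$ and $q_s$ be the number of pulls of its arm just before and just after the stage. Define

$$H_s(t)=\{\text{arms with a stage } s'\prec s \text{ such that } f_{s'}\ge t\},$$

and define $G_s(t)$ in the same way with $s'\preceq s$.

**Lemma 1.** *A stage $s$ of arm $j$ is pulled in every round from $b_s$ to $f_s$, and*
$$b_s=\min\{t: j\notin\operatorname{span}H_s(t)\}.$$
*Moreover, exactly $\operatorname{rk}G_s(t)$ pulls of round $t$ belong to stages $s'\preceq s$.*

*Proof.* Stage $s$ is current in round $t$ if and only if $t\le f_s$ and $j\notin H_s(t)$. In that case $H_s(t)$ is the set of arms scanned before $j$, so $j$ is selected if and only if $j\notin\operatorname{span}H_s(t)$. The set $H_s(t)$ shrinks with $t$, which gives the first claim. The set $G_s(t)$ is a prefix of the scanning order, and the scan selects a basis of every prefix. ∎

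By Lemma 1, the pair $(b_s,c_s)$ is determined by the durations of the stages that precede $s$. A run can therefore be generated one stage at a time, in the order $\prec$. We require the following of the stopping rule.

**Condition 1.** *Given the lists, the run has the same law as the run in which each stage $s$ lasts $D_s(b_s,c_s,\xi_s)$ pulls. Here the $\xi_s$ are independent and uniform on $(0,1)$, and $D_s$ is a positive integer-valued function that depends only on the arm and the threshold of $s$. Whenever $b\ge b'$ and $c\le c'$, for every $\xi$,*
$$b+D_s(b,c,\xi)\ge b'+D_s(b',c',\xi),\qquad c+D_s(b,c,\xi)\le c'+D_s(b',c',\xi).\tag{1}$$

The exact rule satisfies Condition 1. In any round $t\ge b$, the stage started from $(b,c)$ has a pull number no larger than that of the stage started from $(b',c')$. Its mean is therefore no smaller, which gives the first inequality. It also reaches any pull number $n>c'$ no earlier, and hence with no larger a mean. This gives the second.

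Two quantities measure the quality of a rule.

- The *waste* $W_i$ of arm $i$ is the sum of $(x-\mu)^+$ over its pulls in rounds $1,\dots,T$, where $\mu$ is the mean of the pull and $x$ is the threshold of its stage. We put $W=\mathbb E\sum_iW_i$.
- A *false alarm* occurs when a stage ends on a pull whose mean is at least its threshold. Let $\delta$ be the probability that some false alarm occurs.

The exact rule has $W\le S$ and $\delta=0$.

**Theorem 3.** *Under Condition 1, SINGLE-PASS satisfies $\mathrm{Reg}\le rT/e+W+\delta rT$.*

**Theorem 4.** *Under Condition 1, RANDOM-HALVING satisfies $\mathrm{Rew}\ge(4-2\sqrt3)\,\mathrm{OPT}-\varepsilon rT-W-\delta rT$.*

Both proofs use the next four lemmas. Define the *price* $p_i(t)$ as the largest $u>0$ such that $i$ is spanned by the arms that bid at least $u$ in round $t$. If there is no such $u$, let $p_i(t)=0$. The price of an arm is at least its own bid. Put

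$$V_i=\sum_{\text{pulls of } i\text{ up to round }T}(\text{mean}-\text{bid})+\sum_np_i(t_{i,n}).$$

**Lemma 2.** *In every run, the total mean of the pulls in rounds $1,\dots,T$ is at least $\sum_iV_i$.*

*Proof.* Fix a round $t$, let $O_t$ be the set pulled by the optimal schedule, and let $B_u$ be the set of arms that bid at least $u>0$. The arms of $O_t$ with price at least $u$ form an independent subset of $\operatorname{span}B_u$. Their number is thus at most $\operatorname{rk}B_u$, which is the number of selected arms in $B_u$. Integrating over $u$ shows that $\sum_{i\in O_t}p_i(t)$ is at most the sum of the selected bids. Summing over $t$ proves the lemma. ∎

Now fix an arm $i$. Consider the run in which $i$ has no stages, while all other lists and variables $\xi_s$ are unchanged. We mark its quantities with primes. Let $\theta_i(t)$ be the price of $i$ in that run, and write $\theta_n=\theta_{i,n}=\theta_i(t_{i,n})$. The function $\theta_i(\cdot)$ is non-increasing, and it is independent of $g_i$.

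**Lemma 3.** *Every stage $s$ of an arm $j\ne i$ has $f_s\ge f'_s$ and $q_s\le q'_s$. Consequently, $p_i(t)\ge\theta_i(t)$ for all $t$.*

*Proof.* We use induction along $\prec$. The hypothesis gives $H_s(t)\supseteq H'_s(t)$ for all $t$, so $b_s\ge b'_s$ by Lemma 1. Applied to the previous stage of $j$, it also gives $c_s\le c'_s$. If there is no previous stage, both counts are zero. Now (1) yields the two inequalities.

It follows that, in every round, every arm bids at least as much in the real run as in the run without $i$. This gives the claim about prices. ∎

**Lemma 4.** *Every stage $s$ of arm $i$ satisfies $|\{t\le f_s:\theta_i(t)<u_s\}|\le q_s$.*

*Proof.* By Lemma 1, $\sum_t\operatorname{rk}G_s(t)$ counts all pulls in stages $s'\preceq s$. Arm $i$ contributes $q_s$ of them. By Lemma 3, every other arm contributes no more than it does in the run without $i$. Therefore
$$\sum_t\big(\operatorname{rk}G_s(t)-\operatorname{rk}G'_s(t)\big)\le q_s.$$
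Lemma 3 also gives $G'_s(t)\subseteq G_s(t)$, so no term is negative.

Suppose that $t\le f_s$ and $\theta_i(t)<u_s$. Then $i\in G_s(t)$. In the run without $i$, all arms of $G'_s(t)$ bid at least $u_s$, so $i\notin\operatorname{span}G'_s(t)$. The term of round $t$ is therefore at least $1$. ∎

For $v>0$, let $N_i(v)$ be the number of pulls of $i$ in the real run that have mean at least $v$. All these pulls occur by round $T$.

**Lemma 5.** *Suppose that no false alarm occurs. For every stage $s$ of arm $i$ and every $v\ge x_s$,*
$$N_i(v)\ge|\{n: w_n\ge v,\ \theta_n<u_s\}|.$$

*Proof.* Let $J$ be the set on the right, and let $N=N_i(v)$. We may assume that $J$ is nonempty and that $N<n^*:=\max J$.

The means of successive pulls of $i$ do not increase, and the last pull of $s$ has mean below $v$. Hence pull $N+1$ exists, has mean below $v$, and belongs to a stage $s'\preceq s$ of arm $i$. Let $\tau$ be its round. Since
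$$\mu_i(\tau,N+1)<v\le\mu_i(t_{n^*},n^*)\quad\text{and}\quad N+1\le n^*,$$
monotonicity forces $\tau>t_{n^*}$.

We have $\theta_i(t)<u_s\le u_{s'}$ in the $|J|$ rounds $t_n$ with $n\in J$. As $\theta_i$ is non-increasing, the same holds in the later rounds $\tau,\dots,f_{s'}$. By Lemma 1 there are $q_{s'}-N$ of these. Lemma 4, applied to $s'$, gives $|J|+q_{s'}-N\le q_{s'}$. ∎

For each policy we will find a function $F$ with values in $[0,1]$ such that, in the absence of false alarms,
$$V_i+W_i\ge\sum_nF(w_{i,n},\theta_{i,n},g_i)\quad\text{for all } i.\tag{2}$$
Summed over $i$, the right side is at most $rT$. Means and waste are nonnegative in every run. So Lemma 2 and (2) imply
$$\mathrm{Rew}\ge\sum_{i,n}\mathbb E\,F(w_{i,n},\theta_{i,n},g_i)-W-\delta rT.\tag{3}$$
Because $\theta_{i,n}$ is independent of $g_i$, it then suffices to bound $\mathbb E_gF(w,\theta,g)$ for fixed $w$ and $\theta$.

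*Proof of Theorem 3.* Write $g=g_i$ and suppose that no false alarm occurs. The bid equals the threshold, so the first sum in $V_i$ equals $\int_g^1N_i(v)\,dv-W_i$. By Lemma 5, the integral is at least $\sum_n(w_n-g)^+\mathbb 1\{\theta_n<g\}$. Together with $p_i(t_n)\ge\theta_n$, this proves (2) for
$$F(w,\theta,g)=\theta+(w-g)^+\,\mathbb 1\{\theta<g\}.$$
Note that $0\le F\le\max\{\theta,w\}\le1$.

If $\theta\ge1-1/e$, then $F\ge w-1/e$. Otherwise,
$$\mathbb E_gF\ge\theta+\int_\theta^{1-1/e}\frac{w-g}{1-g}\,dg=1-\frac1e-(1-w)\,\mathbb P(g>\theta)\ge w-\frac1e.$$
The optimal schedule has at most $rT$ pulls, so (3) completes the proof. ∎

*Proof of Theorem 4.* Write $g=g_i$ and suppose that no false alarm occurs. Let $R_i=\int_0^1N_i(v)\,dv$ be the total mean collected from arm $i$. Set
$$\tilde w_n=(w_n-\varepsilon)^+,\qquad z_n=(\tilde w_n-\theta_n/g)^+.$$
A pull of mean $\mu$ in a stage with threshold $x$ satisfies $\mu-gx\ge(1-g)\mu-(x-\mu)^+$. Hence
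$$V_i+W_i\ge(1-g)R_i+\sum_np_i(t_n).\tag{4}$$

Call $n$ *covered* if the policy makes its $n$-th pull of $i$ by round $t_n$. That pull has mean at least $w_n$, so
$$R_i\ge\sum_{n\text{ covered}}\tilde w_n.\tag{5}$$

Suppose that $n$ is not covered and $\tilde w_n>0$. All pulls of $i$ before round $t_n$ then have mean at least $w_n$. The stage with threshold in $(w_n-\varepsilon,w_n]$ is therefore unfinished in round $t_n$, and $i$ bids at least $g\tilde w_n$. With Lemma 3, every uncovered $n$ satisfies
$$p_i(t_n)\ge\max\{\theta_n,g\tilde w_n\}=\theta_n+gz_n.\tag{6}$$

For $v\in[\varepsilon,1]$, apply Lemma 5 to the stage with threshold in $(v-\varepsilon,v]$. Its bid exceeds $g(v-\varepsilon)$, so $N_i(v)\ge|\{n:\theta_n/g+\varepsilon\le v\le w_n\}|$. Integrating over $v$ gives
$$R_i\ge\sum_nz_n.\tag{7}$$

In (4), write $(1-g)R_i=aR_i+(1-g-a)R_i$, noting that $1-g-a\ge1-3a>0$. Bound the first part by (5) and the second by (7). For the prices, use (6) when $n$ is uncovered and $p_i(t_n)\ge\theta_n$ otherwise. This proves (2) for
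$$F=\theta+(1-g-a)z+\min\{a\tilde w,\,gz\},\qquad \tilde w=(w-\varepsilon)^+,\quad z=(\tilde w-\theta/g)^+.$$
Again $0\le F\le\theta+z\le1$.

It remains to show that $\mathbb E_gF\ge2a\tilde w$. This is trivial for $\tilde w=0$, and otherwise homogeneity lets us take $\tilde w=1$. For $\theta\ge2a$ we have $F\ge\theta\ge2a$. On each of $[0,a]$ and $[a,2a]$, the quantity $z$ is affine in $\theta$ for both values of $g$, so $F$ is concave. Only $\theta=0$ and $\theta=a$ need to be checked. Using $a^2=4a-1$,
$$\theta=0:\quad\mathbb E_gF=1-\mathbb Eg=1-2a+a^2=2a,$$
$$\theta=a:\quad\mathbb E_gF=a\cdot a+(1-a)\cdot\frac{1+a}2=\frac{1+a^2}2=2a.$$
Since $2a=4-2\sqrt3$ and $\sum_{i,n}\tilde w_{i,n}\ge\mathrm{OPT}-\varepsilon rT$, the theorem follows from (3). ∎

## 5 Bandit Setting

The player now sees only noisy rewards. We keep both policies and change the stopping rule.

**Bandit algorithm.** Let $L=\ln(ST^2)$. The *scan rule* performs the following steps after each pull of a stage with threshold $x$.

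1. If the reward was $X$, draw a bit $Y\sim\mathrm{Bernoulli}(X)$.
2. End the stage if, for some $h\ge1$, its last $h$ bits satisfy $\sum(x-Y)>\sqrt{hL}$.

Only bits of the current stage are used. We call a window of consecutive bits *low* if it satisfies the inequality in step 2. After round $T$ all bits are zero, so every stage ends.

**Regret analysis.** Given the past, the bits of a round are independent Bernoulli variables whose means are those of the pulls. We may therefore generate the bits of each stage from its own independent sequence of uniform variables.

By Lemma 1, $(b_s,c_s)$ depends only on the sequences of the stages preceding $s$. Conditionally on those, a stage of arm $j$ started from $(b,c)$ sees independent bits with means
$$\mu_j(b,c+1),\quad\mu_j(b+1,c+2),\quad\dots$$
We regard this bit sequence as infinite. Let $\mathcal D(b,c)$ be the first position at which a low window ends.

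**Lemma 6.** *The scan rule satisfies Condition 1.*

*Proof.* Let $b\ge b'$ and $c\le c'$. We couple the bit sequences started from $(b,c)$ and $(b',c')$ in two ways, calling them unprimed and primed.

First, use one shared uniform variable for each *round*. In round $t\ge b$ the pull numbers satisfy $c+t-b+1\le c'+t-b'+1$. So the unprimed bit is at least the primed bit. Every low window of the unprimed sequence is thus a low window of the primed sequence over the same rounds. This shows that
$$b+\mathcal D(b,c)\ \ge_{\mathrm{st}}\ b'+\mathcal D(b',c'),$$
where $\ge_{\mathrm{st}}$ denotes stochastic dominance.

Second, use one shared uniform variable for each *pull number*. For a pull number $n>c'$, the rounds satisfy $b+n-c-1\ge b'+n-c'-1$. So the unprimed bit is at most the primed bit. Every low window of the primed sequence is thus a low window of the unprimed sequence over the same pull numbers. This shows that
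$$c+\mathcal D(b,c)\ \le_{\mathrm{st}}\ c'+\mathcal D(b',c').$$

Finally, define
$$D_s(b,c,\xi)=\min\{d:\mathbb P(\mathcal D(b,c)\le d)\ge\xi\}.$$
For uniform $\xi$ this has the law of $\mathcal D(b,c)$. Generating the durations in this way, in the order $\prec$, therefore preserves the law of the run. Stochastic dominance orders quantiles pointwise, so both inequalities in (1) hold for every $\xi$. ∎

The collected means, the waste and the false alarms are all functions of the lists and the durations. We may thus bound $W$ and $\delta$ in the original process.

**Lemma 7.** *The scan rule has $\delta rT\le1$ and $W\le\sqrt{SrTL}+S$.*

The proof is in Appendix B. Combining Lemmas 6 and 7 with Section 4 gives our main result.

**Theorem 5.** *With the scan rule, SINGLE-PASS satisfies*
$$\mathrm{Reg}\le\frac{rT}e+\sqrt{KrT\ln(KT^2)}+K+1.$$
*With the scan rule and $1/\varepsilon=\lceil(rT/K)^{1/3}\rceil$, RANDOM-HALVING satisfies*
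$$\mathrm{Rew}\ge(4-2\sqrt3)\,\mathrm{OPT}-O\Big(K^{1/3}(rT)^{2/3}\sqrt{\log(KT)}\Big).$$

*Proof.* The first bound is Theorem 3 with $S=K$. The second is trivial if $K>rT$. Otherwise,
$$\varepsilon rT\le K^{1/3}(rT)^{2/3},\qquad S\le2K^{2/3}(rT)^{1/3}\le2K^{1/3}(rT)^{2/3},\qquad L=O(\log(KT)),$$
and Theorem 4 applies. ∎

**Sub-Gaussian noise.** Seznec et al. (2020) allow unbounded rewards with conditionally $\sigma$-sub-Gaussian noise. Theorem 5 holds in that model with the same leading terms, and with the remaining terms multiplied by $O(1+\sigma\sqrt{\log(KT)})$. Appendix B gives the reduction.

For $r=1$ and $2\le K\le T$, Theorems 1 and 5 together give
$$\frac Te-\frac TK-K\ \le\ \inf_{\text{policy}}\ \sup_{\text{instance}}\ \mathrm{Reg}\ \le\ \frac Te+O\big(\sqrt{KT\log T}\big).$$

## A Unconditional Hardness: Omitted Proofs

**Proof of Theorem 1.** Let $c=\lfloor T/K\rfloor$, draw a uniform permutation $\pi$ of the arms, and set
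$$\mu_{\pi(j)}(t,n)=\mathbb 1\{t\le jc\text{ and }n\le c\}.$$
Phase $k$ consists of rounds $(k-1)c+1,\dots,kc$. Pulling $\pi(k)$ throughout phase $k$ earns $Kc$, which is optimal.

Fix $k\le j$. Until the end of phase $k$, the rewards depend on $\pi$ only through $\pi(1),\dots,\pi(k-1)$. Given these, $\pi(j)$ is uniform among the remaining $K-k+1$ arms and is independent of the pulls in phase $k$. It therefore receives at most $c/(K-k+1)$ pulls in that phase, in expectation.

Arm $\pi(j)$ pays nothing after phase $j$ and pays at most $c$ in total. Its expected contribution is thus at most
$$c\min\Big\{1,\sum_{k\le j}\frac1{K-k+1}\Big\}\le c\,\psi(j/K),\qquad\psi(y)=\min\{1,-\ln(1-y)\},$$
where $\psi(1)=1$. The function $\psi$ is non-decreasing, takes values in $[0,1]$, and has integral $1-1/e$ over $[0,1]$. Hence
$$\sum_{j=1}^K\psi(j/K)\le K(1-1/e)+1.$$
Some permutation therefore has $\mathrm{Rew}\le(1-1/e+1/K)Kc$. Its regret is at least $Kc/e-c\ge T/e-T/K-K$. ∎

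**Proof of Theorem 2.** (a) Run the policy for $m$ rounds with all rewards equal to $1$. Let $n_i$ be its number of pulls of arm $i$, and let $M=\sum_in_i\le m$. Set
$$\mu_i(t,n)=\mathbb 1\{t\le m\text{ or }n\le n_i\},$$
which is non-increasing in both arguments. On this instance the policy repeats those pulls and earns nothing afterwards, so $\mathrm{Rew}=M$.

Choose $j$ with $n_j\le M/K$. Pull $j$ in the first $m$ rounds, and then pull each other arm $i$ exactly $n_i$ times. This takes at most $T$ rounds and earns at least $m+(1-1/K)M$.

(b) Let $\Delta=\sqrt{R/T}$. On the instance with constant rewards $1,1-\Delta,0,\dots,0$, the policy pulls arm $2$ at most $R/\Delta=\sqrt{RT}$ times in expectation. Now take
$$\mu_1(t,n)=\mathbb 1\{n\le m\},\qquad\mu_2(t,n)=(1-\Delta)\,\mathbb 1\{t\le m\},$$
with all other means zero. The two instances give the same observations in the first $m$ rounds, so $\mathrm{Rew}\le m+\sqrt{RT}$. Pulling arm $2$ for $m$ rounds and then arm $1$ for $m$ rounds earns $2m-\Delta m\ge2m-\sqrt{RT}$. ∎

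## B Bandit Setting: Omitted Proofs

**Proof of Lemma 7.** Fix a stage with threshold $x$, and condition on the lists and on the preceding stages. If this stage raises a false alarm, all its pulls have mean at least $x>0$, and so they occur by round $T$. At most $T^2$ windows consist of such pulls. By Hoeffding's inequality, each is low with probability at most $e^{-2L}$. Hence
$$\delta\le ST^2e^{-2L}=\frac1{ST^2}.$$
Since $r\le K\le S$, we get $\delta rT\le1$.

Call a pull *late* if it occurs by round $T$ and its mean is below the threshold of its stage. Let stage $s$ have $h_s$ late pulls. These are consecutive, because the means within a stage do not increase. If $h_s\ge2$, the first $h_s-1$ of them form a window that was not low. In all cases,
$$\sum_{\text{late pulls of }s}(x_s-Y)\le\sqrt{h_sL}+1.$$
Whether a pull is late is determined before its bit is drawn. Replacing each $Y$ by its conditional mean therefore preserves the expectation of the left side. Since $\sum_sh_s\le rT$, the Cauchy–Schwarz inequality gives
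$$W\le\mathbb E\sum_s\big(\sqrt{h_sL}+1\big)\le\sqrt{SrTL}+S.\qquad∎$$

**Reduction for sub-Gaussian noise.** Let the reward be $X=\mu+\eta$, where $\eta$ is conditionally centered and $\sigma$-sub-Gaussian with $\sigma>0$. Put
$$B=2\sigma\sqrt{\ln(KT)},\qquad\varphi(y)=\frac{y+B}{1+2B}.$$
Draw $Y$ as a Bernoulli variable whose parameter is $\varphi(X)$ clipped to $[0,1]$. Run the scan rule with $\varphi(x)$ in place of $x$.

Because $\mu\in[0,1]$, the conditional mean of $Y$ differs from $\varphi(\mu)$ by at most
$$\frac{\mathbb E(|\eta|-B)^+}{1+2B}\le\frac1{2B}\int_B^\infty2e^{-y^2/(2\sigma^2)}\,dy\le\frac{\sigma^2}{B^2}e^{-B^2/(2\sigma^2)}\le\frac1{(KT)^2}.$$
There are at most $KT$ pulls. So, except with probability $1/(KT)$, the run can be coupled to agree up to round $T$ with an ideal run whose bits have means exactly $\varphi(\mu)$. The expected total means of the two runs differ by at most $1$.

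In the ideal run every stage ends almost surely, since $\varphi(0)<\varphi(x)$. The map $\varphi$ is increasing, so the proof of Lemma 6 and the bound on $\delta$ are unchanged. Finally, $x-\mu=(1+2B)(\varphi(x)-\varphi(\mu))$, so the bound on $W$ is multiplied by $1+2B$. Theorems 3 and 4 now give the claim. ∎
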